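\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\FF}{\boldsymbol{\mathcal F}_{FF}}
\newcommand{\SA}{\boldsymbol{\mathcal F}_{SA}}
\newcommand{\Hb}{\mathcal H^\beta}
\newcommand{\Oh}{\mathcal O}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\rg}[1]{\langle #1\rangle}

\title{Softmax and $2d+1$ Floor Neurons Suffice:\\ Transformers of Minimal Size for Uniform Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
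\maketitle

\begin{abstract}
Transformers with one softmax head and ReLU--floor feedforward layers are known to approximate $\beta$-H\"older maps $[0,1]^{d\times n}\to\R^{d\times n}$ to uniform accuracy $\epsilon$ with depth $\Oh(\log\frac1\epsilon)$ and width $\Oh(\epsilon^{-2/\beta}\log\frac1\epsilon)$. This paper shows that neither the depth nor the width has to grow. For every sequence length $n\ge2$, one head and a total of $2d+1$ floor neurons reach every accuracy, with no other feedforward activation. For $n\ge3$ this number is the exact minimum among Transformers with one self-attention layer, any number of heads and any monotone activations. The logarithm of the largest parameter is $\Oh(\epsilon^{-dn/\beta}\log\frac1\epsilon)$. With a second self-attention layer and $3d+4$ floor neurons it drops to $\Oh(\epsilon^{-dn/\beta})$, which we prove optimal for every fixed ReLU--floor architecture. The main tool is an explicit memorization lemma: a suitable multiple of a single softmax weight, read modulo one, reproduces an arbitrary table indexed by the whole sequence.
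\end{abstract}

\section{Introduction}

A Transformer \cite{vaswani} alternates self-attention layers, which let tokens exchange information, with feedforward blocks, which process each token separately. Approximation theory asks how large these components must be to reproduce a map on sequences of $n$ tokens in $\R^d$ to accuracy $\epsilon$.

For feedforward neural networks (FNNs), the answer depends strongly on the activation. ReLU--floor networks approximate H\"older functions with a size polylogarithmic in $1/\epsilon$ \cite{syz-floor}, and adding $2^x$ makes three hidden layers enough \cite{syz-three}. Combining a periodic function with a nonpolynomial analytic one gives networks whose size does not depend on $\epsilon$ at all \cite{yar21,zsy}. Recent work studies how many neurons such networks need and how large their parameters are \cite{maiti,fan,cheng,lsyz}.

For Transformers, universality was proved in \cite{yun}, and with a single self-attention layer in \cite{kajitsuka}. With ReLU feedforward layers the curse of dimensionality cannot be avoided \cite{he}. Jiao, Lai, Wang and Yan \cite{jlwy} overcame it by allowing further activations. With ReLU and floor, their Theorem~1 gives uniform accuracy $\epsilon$ with depth $\Oh(\log\frac1\epsilon)$ and width $\Oh(\epsilon^{-2/\beta}\log\frac1\epsilon)$. A third, analytic activation makes the width constant, while the depth remains logarithmic. Li, Shen, Yang and Zhang \cite[Theorem~2.6]{lsyz} then obtained a Transformer of fixed size for $L^p$ approximation, $p<\infty$, together with a bound on its parameters. Their activation joins a triangular wave to an exponential. Transfer principles from FNNs to Transformers were developed in \cite{defeo,hong}. Applied to the activation of \cite{zsy}, they give a size that is independent of $\epsilon$ but grows with $n$ \cite[Corollary~4.3]{hong}.

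\begin{table}[t]
\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{llcccc}
\toprule
Reference & Feedforward activations & Metric & Attention layers & Neurons & $\log$ of parameter radius\\
\midrule
\cite{jlwy}, Theorem 1(1) & ReLU, floor & $L^\infty$ & 1 & $\Oh(\epsilon^{-2/\beta}\log\frac1\epsilon)$ & not stated\\
\cite{jlwy}, Theorem 1(3) & ReLU, floor, analytic & $L^\infty$ & 1 & $\Oh(\log\frac1\epsilon)$ & not stated\\
\cite{lsyz}, Theorem 2.6 & triangular wave joined to $2^x-1$ & $L^p$ & 1 & $11d+11$ & $\Oh(\epsilon^{-dn/\beta})$\\
\midrule
Theorem \ref{one} & floor & $L^\infty$ & 1 & $2d+1$ (minimal) & $\Oh(\epsilon^{-dn/\beta}\log\frac1\epsilon)$\\
Theorem \ref{two} & floor & $L^\infty$ & 2 & $3d+4$ & $\Oh(\epsilon^{-dn/\beta})$ (optimal)\\
Theorem \ref{Lp} & triangular wave & $L^p$ & 1 or 2 & $\Oh(d)$ & as in the two rows above\\
\bottomrule
\end{tabular}}
\caption{Approximation of $\beta$-H\"older maps by softmax Transformers with one head per layer.}
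\label{tab}
\end{table}

\subsection{Our Contributions}

These works leave two questions open. Can the ReLU--floor Transformer of \cite{jlwy} have a fixed size without a new activation? If so, how small can it be? We answer both; see Table~\ref{tab}.

\begin{itemize}
\item One softmax head and $2d+1$ floor neurons approximate every continuous map uniformly to any accuracy (Theorem~\ref{one}). The target enters through a single real number.

\item For $n\ge3$, no architecture with one self-attention layer and $2d$ monotone neurons has this property, however many heads it has (Theorem~\ref{lower}(1)).

\item The logarithm of the parameter radius in Theorem~\ref{one} is optimal up to a factor $\log\frac1\epsilon$. A second self-attention layer removes this factor (Theorems~\ref{two} and~\ref{lower}(2)).

\item In $L^p$, floor can be replaced by a single continuous piecewise linear activation (Theorem~\ref{Lp}).
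\end{itemize}

The closest results are those of \cite{jlwy,lsyz}. We keep the outline of \cite{jlwy}: quantize, translate the codes of different columns apart, and memorize. There, however, self-attention only adds up the columns, and memorization is left to a feedforward block. Here the softmax itself memorizes. This change is necessary, because ReLU--floor networks of fixed size with input-independent attention are not universal (Proposition~\ref{needed}). In particular, for the floor activation Transformers are strictly stronger than FNNs, a separation of the kind asked for in \cite[Section~5]{hong}.

The size in \cite{lsyz} is already independent of $n$ and $\epsilon$. Our results differ from it in three ways. First, the error is uniform. Second, no analytic piece is built into the activation. Third, the number of neurons is determined exactly. On the other hand, \cite{lsyz} reaches the order $\epsilon^{-dn/\beta}$ with one self-attention layer, where we use two. The radius lower bound of \cite{lsyz} concerns H\"older continuous activations and does not cover floor.

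Several ingredients are borrowed. Storing a table in the digits of one number is standard \cite{syz-three}. Our memorization lemma is a quantitative counterpart of the irrational winding argument of \cite{yar21,zsy}, and its proof uses the classical Kronecker substitution. Softmax was used to evaluate sigmoids in \cite{giannou}. The local patterns in Theorem~\ref{two} go back to \cite{kt,yar17}, and \cite{lsyz} likewise removes a logarithm by coding increments. In the lower bounds, the use of the Borsuk--Ulam theorem is inspired by \cite{wagstaff}, that of o-minimality by \cite{ms}, and the splitting of a head between two groups of tokens by \cite{koz}.

\subsection{Organization of This Paper}

Section~\ref{prelim} fixes the model and recalls two counting results. Section~\ref{main} states the theorems, explains the construction on an example, and gives the proofs. Section~\ref{concl} lists what remains open. The auxiliary results are proved in the appendix.

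\section{Preliminaries}\label{prelim}

\subsection{Transformer}

Tokens are the columns of a matrix. A self-attention layer with $h$ heads on $\R^{m\times n}$ is
\[
\SA(\bX)=\bX+\sum_{i=1}^h\bW_O^{(i)}\bW_V^{(i)}\bX\,\sigma_S\big[(\bW_K^{(i)}\bX)^\top(\bW_Q^{(i)}\bX)\big],
\]
where $\sigma_S$ is the column-wise softmax. We call $m$ the embedding dimension. The head size is the common number of rows of $\bW_K^{(i)},\bW_Q^{(i)},\bW_V^{(i)}$.

A feedforward block is a composition of affine maps $\bX\mapsto\bW\bX+\boldsymbol B$, with a hidden layer between any two consecutive ones. A hidden layer applies an activation function to each row, entry by entry. Each row of a hidden layer is one \emph{neuron}. A Transformer with $L$ self-attention layers is
\[
\bT=\FF^{(L)}\circ\SA^{(L)}\circ\cdots\circ\FF^{(1)}\circ\SA^{(1)}\circ\FF^{(0)}:\R^{d\times n}\to\R^{d\times n}.
\]
Its \emph{architecture} consists of all dimensions and activation functions. Its \emph{parameter radius} $\mathcal R(\bT)$ is the largest absolute value of an entry of any of its matrices.

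As in \cite{jlwy}, the columns of a bias matrix may differ, and this is how positions are encoded. We also allow a bias in the last affine map of a block. Such biases are absent from the formal definition in \cite{jlwy} but are used in its Appendices~A and~B. Remark~\ref{nobias} shows that they save at most six neurons in Theorem~\ref{one}.

\subsection{Counting Sign Patterns}

The following two results are needed only for the lower bounds. A relation is \emph{definable} if it can be written with real constants, $+,\times,\exp,<,=$, Boolean operations and quantifiers over $\R$. A family of maps is definable if its graph is. The first result combines Wilkie's theorem \cite{wilkie}, the finiteness of the VC dimension in o-minimal structures \cite{laskowski}, and Sauer's lemma \cite{sauer}.

\begin{proposition}\label{omin}
For every definable relation $\Phi(\vartheta;z)$ between real vectors there is a constant $v$ with the following property. For any $z_1,\dots,z_M$, the vector of truth values $(\Phi(\vartheta;z_i))_{i\le M}$ takes at most $(M+1)^v$ values as $\vartheta$ varies.
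\end{proposition}

\begin{proposition}[Warren \cite{warren}]\label{warren}
Let $P_1,\dots,P_M$ be real polynomials of degree at most $b\ge1$ in $k\le M$ variables. At most $(4ebM/k)^k$ vectors in $\{-1,1\}^M$ are of the form $(\operatorname{sign}P_i(x))_{i\le M}$ with $x\in\R^k$.
\end{proposition}

\subsection{Notations}

\begin{itemize}
\item $D=dn$, $[N]=\{1,\dots,N\}$ and $\rg N=\{0,\dots,N-1\}$. We write $\{t\}=t-\fl t$, and $\sigma_T(t)=\operatorname{dist}(t,2\Z)$ is the triangular wave.
\item For $0<\beta\le1$, the class $\Hb$ consists of all $\bff:[0,1]^{d\times n}\to[-1,1]^{d\times n}$ with $\|\bff(\bX)-\bff(\bX')\|_\infty\le\|\bX-\bX'\|_\infty^\beta$. Here $\|\cdot\|_\infty$ is the largest absolute entry.
\item $d_\infty(\bT,\bff)=\sup_{\bX}\|\bT(\bX)-\bff(\bX)\|_\infty$ and $d_p(\bT,\bff)^p=\int\sum_{r,s}|T_{rs}-f_{rs}|^p$, both over $[0,1]^{d\times n}$.
\item Unless stated otherwise, implied constants depend only on $d,n,\beta$, and on $p$ where it occurs.
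\end{itemize}

\section{Floor Transformers of Fixed Size Are Universal}\label{main}

\subsection{Main Results}

\begin{theorem}\label{one}
Let $d\ge1$, $n\ge2$, $\bff\in\Hb$ and $0<\epsilon\le\frac12$. There is a Transformer $\bT=\FF^{(1)}\circ\SA\circ\FF^{(0)}$ such that
\[
d_\infty(\bT,\bff)\le\epsilon,\qquad \log\mathcal R(\bT)=\Oh\big(\epsilon^{-dn/\beta}\log\tfrac1\epsilon\big),
\]
whose components have the following form:
\begin{enumerate}[label=(\arabic*)]
\item $\FF^{(0)}$ has one hidden layer of $d$ floor neurons;
\item $\SA$ has embedding dimension four and one head of size two;
\item $\FF^{(1)}$ has one hidden layer of $d+1$ floor neurons.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{two}
Under the same assumptions there is a Transformer $\bT$ with two self-attention layers such that
\[
d_\infty(\bT,\bff)\le\epsilon,\qquad \log\mathcal R(\bT)=\Oh(\epsilon^{-dn/\beta}).
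\]
Each self-attention layer has embedding dimension at most five and one head of size two. The three feedforward blocks have one hidden layer each, of $2d$, $3$ and $d+1$ floor neurons.
\end{theorem}

\begin{theorem}\label{Lp}
Let $1\le p<\infty$. The error and radius bounds of Theorems~\ref{one} and~\ref{two} hold with $d_p$ in place of $d_\infty$ for Transformers whose only feedforward activation is $\sigma_T$. The self-attention layers keep their dimensions, and there are at most $14d+6$ and $20d+24$ neurons, respectively.
\end{theorem}

\begin{theorem}\label{lower}
Fix a Transformer architecture.
\begin{enumerate}[label=(\arabic*)]
\item Suppose that $n\ge3$ and that there is one self-attention layer, of any dimensions and with any number of heads. Suppose that there are at most $2d$ neurons with monotone activations, or at most $2d-1$ neurons with arbitrary activations. Then some $\bff\in\Hb$ satisfies $\inf_{\bT}d_\infty(\bT,\bff)>0$, where the infimum is over all real parameters.
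\item Suppose that the activations are ReLU and floor, with any number of self-attention layers. There are $c,\epsilon_0>0$, depending on the architecture and on $\beta$, such that for each $0<\epsilon<\epsilon_0$ some $\bff\in\Hb$ satisfies
\[
d_\infty(\bT,\bff)\le\epsilon\quad\Longrightarrow\quad\log\mathcal R(\bT)\ge c\,\epsilon^{-dn/\beta}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Every H\"older map is a multiple of a member of some $\Hb$, and Lipschitz maps are uniformly dense among continuous maps. Hence the architecture of Theorem~\ref{one} approximates every target considered in \cite{jlwy}, and indeed every continuous map.
\end{remark}

\begin{remark}
As in \cite{jlwy,lsyz}, arithmetic is exact, and it is the size of the network that escapes the curse of dimensionality. By Theorem~\ref{lower}(2), the number of digits of the parameters cannot escape it.
\end{remark}

The following elementary observation shows that the nonlinearity of the softmax, and hence the assumption $n\ge2$, cannot be dispensed with.

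\begin{proposition}\label{needed}
ReLU--floor FNNs with a bounded number of neurons cannot approximate $x_{11}^2/2$ uniformly to arbitrary accuracy. The same holds for ReLU--floor Transformers of fixed architecture whose softmax weights do not depend on the input.
\end{proposition}

\subsection{Basic Idea of Our Construction}\label{idea}

Take $n=3$. The first block replaces token $j$ by the number $a_j\in\rg N$ of the grid cell containing it. Token $s$ also forms the query $q_s=a_s+N(s-1)$. The rest of the computation in column $s$ is
\[
(a_1,a_2,a_3;q_s)\ \Longrightarrow\ y_s\ \Longrightarrow\ \{wy_s\}\ \Longrightarrow\ \text{the first $d$ digits of }\{wy_s\}.
\]
Here $y_s$ is the attention that token $s$ pays to token $2$. The digits, taken in a large base, are the $d$ output values, and they are differences of $d+1$ floors. The task is to find one number $w$ that produces the right digits for all inputs at once.

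Let $\Lambda$ and $G$ be large integers, and let $V$ be larger still. We choose the scores so that the three attention weights are proportional to
\[
1,\quad \Lambda^m/V,\quad \xi/G,\qquad\text{where}\quad m=a_2-a_1+N+2Nq_s,\quad \xi=\Lambda^{a_3-a_1+N}.
\]
The pair $(m,\xi)$ determines $(a_1,a_2,a_3,s)$, and $Vy_s\approx\Lambda^mG/(G+\xi)$.

For each $\xi$, list the desired outputs for $m=0,1,2,\dots$ as the base-$\Lambda$ digits of a number $\tau(\xi)$. Multiplication by $\Lambda^m$ moves the required digit to the front. Now interpolate $\tau$ by a polynomial with rational coefficients, and let $G$ be a large multiple of their denominators. Then
\[
\tau(-G)\frac{G}{G+\xi}=\underbrace{G\,\frac{\tau(-G)-\tau(\xi)}{G+\xi}}_{\text{an integer}}+\frac{G}{G+\xi}\,\tau(\xi).
\]
Modulo one this is close to $\tau(\xi)$, so $w=V\tau(-G)$ works.

Interpolation is expensive: the denominators have $\Oh(N^2)$ digits. But each $\tau(\xi)$ already stores on the order of $N^2$ table entries, one for each $m$. The overhead is therefore only a constant factor. For longer sequences we interpolate in $n-2$ variables.

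\subsection{Proof of Theorems \ref{one}, \ref{two} and \ref{Lp}}

The following lemma, proved in Appendix~\ref{appA}, is the general form of this idea.

\begin{lemma}[Memorization by one head]\label{mem}
Let $n\ge2$, $N'\ge N\ge2$ and $\lambda\ge2$ be integers. There are $\pi_1,\dots,\pi_n\in\R$ and a self-attention layer on $\R^{4\times n}$ with one head of size two that have the following properties. If the input columns are
\begin{equation}\label{col}
z_j=\big(a_j\log(4\lambda)+\pi_j,\ \mathbf 1_{j=2},\ q_j,\ 1\big)^\top,\qquad a_j\in\rg N,\quad q_j\in\rg{N'},
\end{equation}
then the output columns have the form $z_s+(0,0,0,y_s)^\top$. For every $F:\Z^{n-1}\times\rg{N'}\to\rg\lambda$ there is $w\in\R$ such that
\begin{equation}\label{phase}
0\le\lambda\{wy_s\}-F(a_2-a_1,\dots,a_n-a_1,q_s)\le\tfrac34
\end{equation}
for all such inputs and all $s\in[n]$. The numbers $w,\pi_j$ and the parameters of the layer are at most $\exp(C_nN^{n-1}N'\log\lambda)$ in absolute value, where $C_n$ depends only on $n$.
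\end{lemma}

We read the stored values as follows. Let $H\ge2$ and $b\ge1$ be integers, let $\lambda=H^b$, and let $k_1,\dots,k_b\in\rg H$. If $0\le\lambda\{t\}-\sum_rk_rH^{b-r}\le\frac34$, then $k_1,\dots,k_b$ are the first base-$H$ digits of $\{t\}$, and
\begin{equation}\label{digits}
k_r=\fl{H^rt}-H\fl{H^{r-1}t}\quad(1\le r\le b),\qquad \{H^rt\}\le1-\frac1{4\lambda}\quad(0\le r\le b).
\end{equation}

All three proofs use the same discretization. Put $H=\lceil4/\epsilon\rceil+1$ and $\eta=2/(H-1)\le\epsilon/2$, and let $K\ge\eta^{-1/\beta}$ be an integer. For $\bZ\in\rg{K+1}^{d\times n}$ define the labels
\[
k_{rs}(\bZ)=\left\lfloor\frac{f_{rs}(\bZ/K)+1}{\eta}\right\rfloor\in\rg H .
\]
Since $K^{-\beta}\le\eta$, labels at neighbouring grid points differ by at most one. Moreover,
\begin{equation}\label{err}
\big|-1+\eta\,k_{rs}(\fl{K\bX})-f_{rs}(\bX)\big|\le2\eta\le\epsilon\qquad\text{for all }\bX\in[0,1]^{d\times n}.
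\end{equation}

\subsubsection{Proof of Theorem \ref{one}}

Take $K=\lceil\eta^{-1/\beta}\rceil$, $N=(K+1)^d$, $N'=nN$ and $\lambda=H^d$. In column $j$, the $d$ neurons of $\FF^{(0)}$ compute $\fl{Kx_{rj}}$ for $r\in[d]$. Its last affine map forms the columns \eqref{col} with
\[
a_j=\sum_{r=1}^d(K+1)^{r-1}\fl{Kx_{rj}},\qquad q_j=a_j+N(j-1).
\]
Let $\SA$ be the layer of Lemma~\ref{mem}.

The query $q_s$ determines $s$ and $a_s$. Together with the differences $a_j-a_1$, it therefore determines all the $a_j$, and hence $\bZ=\fl{K\bX}$. So we may define
\[
F(a_2-a_1,\dots,a_n-a_1,q_s)=\sum_{r=1}^dk_{rs}(\bZ)H^{d-r},
\]
with $F=0$ at arguments that do not occur. Let $w$ be the number given by the lemma.

In column $s$, the $d+1$ neurons of $\FF^{(1)}$ compute $u_r=\fl{H^rwy_s}$ for $0\le r\le d$. The outputs are
\[
T_{rs}(\bX)=-1+\eta(u_r-Hu_{r-1}),\qquad r\in[d].
\]
By \eqref{phase} and \eqref{digits} we have $u_r-Hu_{r-1}=k_{rs}(\bZ)$, so \eqref{err} gives $d_\infty(\bT,\bff)\le\epsilon$. Finally,
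\[
\log\mathcal R(\bT)=\Oh(N^n\log H)=\Oh\big(\epsilon^{-D/\beta}\log\tfrac1\epsilon\big).
\]
This proves the theorem.\qed

\begin{remark}\label{nobias}
By Appendix~\ref{appA}, the bias rows in \eqref{col} are linear combinations of five integer sequences: $1$, $j$, $\mathbf 1_{j=1}$, $\mathbf 1_{j=2}$, and the exponents $e_{j-2}$ (taken as zero for $j\le2$). Each is the output of a floor neuron with zero weights. One more neuron supplies the constant in $\FF^{(1)}$. Thus $2d+7$ neurons suffice when the last affine maps may not have biases.
\end{remark}

\begin{remark}
The bound for arbitrary activations in Theorem~\ref{lower}(1) is also sharp. Apply Lemma~\ref{mem} with $\lambda=2H$ to each of the $d$ tables $F=k_{rs}(\bZ)$, $r\in[d]$. This gives $w_1,\dots,w_d$ for one and the same self-attention layer, with $0\le H\sigma_T(2w_ry_s)-k_{rs}(\bZ)\le\frac34$. Hence $d$ floor neurons and $d$ triangular-wave neurons reach every accuracy.
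\end{remark}

\subsubsection{Proof of Theorem \ref{two}}

The first head will identify the pattern of labels on a coarse cell, and the second will evaluate that pattern. Put
\[
\ell=\max\Big\{2,\Big\lfloor\Big(\frac{\log_3H}{2d}\Big)^{1/D}\Big\rfloor\Big\},\qquad K_0=\lceil\eta^{-1/\beta}/\ell\rceil,\qquad K=\ell K_0 .
\]
Then $\ell^D\asymp\log H$, $3^{d\ell^D}=\Oh(\sqrt H)$ and $K=\Oh(\epsilon^{-1/\beta})$. Write
\[
\fl{K\bX}=\ell\bZ^0+\bZ^1,\qquad \bZ^0=\fl{K_0\bX},\quad \bZ^1\in\rg\ell^{d\times n}.
\]

Let $\mathcal P$ be the set of maps $\rg\ell^{d\times n}\to\rg H^d$ whose components change by at most one between neighbouring points. Such a map is determined by one value and its increments along a spanning tree of the grid. Hence
\[
|\mathcal P|\le H^d3^{d\ell^D}=\Oh(H^{d+1/2}).
\]
Number the elements of $\mathcal P$ from $0$ to $|\mathcal P|-1$. For fixed $\bZ^0$ and $s$, the map
\[
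\bZ^1\mapsto\big(k_{rs}(\min\{\ell\bZ^0+\bZ^1,K\})\big)_{r\in[d]},
\]
with the minimum taken entrywise, belongs to $\mathcal P$. Denote its number by $i_s=i_s(\bZ^0)$.

\emph{First head.} The $2d$ neurons of $\FF^{(0)}$ compute $\fl{K_0x_{rj}}$ and $\fl{Kx_{rj}}$. We form the columns \eqref{col} as in the previous proof, with $K_0$ in place of $K$ and with $\lambda=|\mathcal P|$. We append a fifth row, which the head ignores, containing
\[
a'_j=\sum_{r=1}^d\ell^{r-1}Z^1_{rj}\in\rg{N_1},\qquad N_1=\ell^d .
\]
Apply Lemma~\ref{mem} to the table $F=i_s(\bZ^0)$. The three neurons of $\FF^{(1)}$ compute $\fl{wy_s}$, $\fl{|\mathcal P|wy_s}$ and $\fl{a'_s}=a'_s$. By \eqref{digits} with $b=1$ and base $|\mathcal P|$, the number $i_s$ is a linear combination of the first two. The logarithm of the parameters used so far is
\[
\Oh\big((K_0+1)^D\log|\mathcal P|\big)=\Oh(K_0^D\ell^D)=\Oh(\epsilon^{-D/\beta}).
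\]

\emph{Second head.} The last affine map of $\FF^{(1)}$ forms the columns \eqref{col} for $N=N_1$, $N'=nN_1|\mathcal P|$ and $\lambda=H^d$, with the codes $a'_j$ and the queries
\[
q_j=a'_j+N_1(j-1)+nN_1i_j .
\]
The query $q_s$ and the differences $a'_j-a'_1$ determine $i_s$ and $\bZ^1$. Evaluating pattern number $i_s$ at $\bZ^1$ gives the labels $k_{rs}(\fl{K\bX})$. Therefore Lemma~\ref{mem}, followed by $d+1$ neurons as in the previous proof, produces the approximant in \eqref{err}. The logarithm of the new parameters is
\[
\Oh(\ell^D|\mathcal P|\log H)=\Oh(H^{d+1/2}\log^2H)=\Oh(\epsilon^{-D/\beta}),
\]
because $D/\beta\ge d+1$.\qed

\subsubsection{Proof of Theorem \ref{Lp}}

For $0<\delta<\frac12$ and $t\in\R$, put $u=t-\frac12+\delta$, $S=\sigma_T(u+\frac12)-\frac12$, $C=\frac12-\sigma_T(u)$ and
\[
\varphi_\delta(t)=u-\tfrac12\big(|S+C/\delta|-|S-C/\delta|\big).
\]
Suppose that $\{t\}\le1-2\delta$ and $k=\fl t$. Then $u=k+v$ with $|v|\le\frac12-\delta$, so $S=(-1)^kv$ and $C=(-1)^k(\frac12-|v|)$. As $|C/\delta|\ge1\ge|S|$, the subtracted term equals $S\operatorname{sign}C=v$. Thus $\varphi_\delta(t)=\fl t$.

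Take the Transformer of Theorem~\ref{one} or~\ref{two} for accuracy $\epsilon'=\epsilon/(2D)$. Replace every floor by $\varphi_\delta$, and clip the outputs by $x\mapsto\frac12(|x+1|-|x-1|)$. Choose
\[
\delta=\min\Big\{\frac1{8\lambda},\ \frac{\epsilon^p}{2^{p+3}D^2}\Big\},
\]
where $\lambda$ is the largest value used in Lemma~\ref{mem}. Outside a set of inputs of measure at most $4D\delta$, the arguments of the floors in the first block have fractional parts at most $1-2\delta$. For these inputs the same holds, successively, for all later floors: their arguments are integers or are covered by \eqref{digits}. Clipping does not increase the error, and it bounds the error by $2$ on the exceptional set. Hence
\[
d_p(\bT,\bff)^p\le D(\epsilon')^p+4D\delta\cdot D2^p\le\epsilon^p .
\]

The function $\varphi_\delta$ has two hidden layers of three neurons, each applying $\sigma_T$, the identity or the absolute value. Clipping takes $2d$ more neurons, which gives the stated counts. Since the size is fixed and attention forms convex combinations, all arguments of neurons lie in an interval $[-E,E]$, with $E$ polynomial in $1/\delta$ and in the original radius. On this interval,
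\[
|x|=E\sigma_T(x/E),\qquad x=2E\sigma_T\Big(\frac{x+E}{2E}\Big)-E .
\]
So $\sigma_T$ is the only activation needed. As $\log\frac1\delta=\Oh(\log\frac1\epsilon)$, the radius bounds are preserved.\qed

\subsection{Proof of Theorem \ref{lower}}

Two lemmas, proved in Appendix~\ref{appB}, show that neurons are needed on both sides of the self-attention layer.

\begin{lemma}\label{before}
Let $k<D$, and let $g_\vartheta:[0,1]^{d\times n}\to\R^k$ be a definable family of continuous maps. There is a Lipschitz function $\psi$ such that $\sup|\psi-\Gamma\circ g_\vartheta|\ge1$ for every $\vartheta$ and every function $\Gamma:\R^k\to\R$.
\end{lemma}

\begin{lemma}\label{after}
Let $n\ge3$ and $h\ge1$. There is a Lipschitz map $\bff$ with the following property. Let $\bT=\FF^{(1)}\circ\SA\circ\FF^{(0)}$ have $h$ heads, and suppose that
\begin{equation}\label{mono}
u^\top\bT_{:,1}(\bX)=\varphi(g(\bX)),
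\end{equation}
where $u\in\R^d\setminus\{0\}$, $\varphi$ is monotone, and $g(\bX)$ is an affine function of the first column of $\SA\circ\FF^{(0)}(\bX)$. Then $d_\infty(\bT,\bff)>1/(2d)$.
\end{lemma}

\subsubsection{Proof of Part (1)}

Suppose that every member of $\Hb$ is a uniform limit of Transformers with the given architecture. By scaling the output, so is every Lipschitz map.

Assume first that $\FF^{(0)}$ has no hidden layer. Let $g_\vartheta(\bX)$ be the first column after the first affine map of $\FF^{(1)}$, where $\vartheta$ lists the parameters. This is a definable family of continuous maps with at most $2d<D$ components, and $T_{11}$ is a function of it. This contradicts Lemma~\ref{before}.

So $\FF^{(0)}$ has a hidden layer. If its first one had fewer than $d$ neurons, the weight matrix would annihilate a vector $x$ with $\|x\|_\infty=1$. Two inputs with first columns $\frac12(\mathbf 1\pm x)$ and equal other columns would have the same output. The identity map could then not be approximated with error below $\frac12$. Hence $\FF^{(0)}$ has at least $d$ neurons.

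This leaves at most $d$ monotone neurons, or at most $d-1$ arbitrary ones, for $\FF^{(1)}$. Let $\bW$ be its last weight matrix. For each choice of parameters, one of three cases occurs.
\begin{itemize}
\item There is no hidden layer. Then \eqref{mono} holds with $\varphi$ the identity.
\item There is a hidden layer and $\operatorname{rank}\bW<d$. Then \eqref{mono} holds with $u^\top\bW=0$ and $\varphi$ constant.
\item There is a hidden layer and $\operatorname{rank}\bW=d$. Then there is exactly one hidden layer, it has $d$ monotone neurons, and $\bW$ is invertible. So \eqref{mono} holds with $u^\top$ the first row of $\bW^{-1}$.
\end{itemize}
Thus the map of Lemma~\ref{after} is not a uniform limit, a contradiction.\qed

\subsubsection{Proof of Part (2)}

For small $\epsilon$, choose a grid of $M\ge(4\epsilon)^{-D/\beta}$ inputs at mutual distances at least $(4\epsilon)^{1/\beta}$. Any assignment of the values $\pm2\epsilon$ to these inputs satisfies the H\"older condition. By McShane extension and clipping, it extends to the entry $f_{11}$ of some $\bff\in\Hb$. Suppose that all these targets have $\epsilon$-approximants of radius at most $B$, where $B\ge2$. Then $T_{11}$ realizes all $2^M$ sign patterns on the grid.

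Attention forms convex combinations, so every floor in such a Transformer outputs an integer in $[-B^C,B^C]$. Here $C$ depends only on the architecture. Let $U$ be $n$ times the number of floor neurons. For $u\in\R^U$, run the Transformer with parameters $\vartheta$ on $\bX$, substituting $u_i$ for the output of the $i$th floor. Let $\Phi(\vartheta;\bX,u)$ state that the argument of the $i$th floor lies in $[u_i,u_i+1)$ for every $i$, and that the $(1,1)$ entry of the output is positive. No floor occurs in this relation, so it is definable.

Now $T_{11}(\bX)>0$ if and only if $\Phi(\vartheta;\bX,u)$ holds for some integer vector $u\in[-B^C,B^C]^U$. The sign pattern on the grid is therefore determined by at most $M(3B^C)^U$ truth values. Proposition~\ref{omin} gives
\[
2^M\le\big(M(3B^C)^U+1\big)^v .
\]
This fails for $B=\exp(c\,\epsilon^{-D/\beta})$ when $c$ and then $\epsilon$ are small enough.\qed

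\section{Conclusions}\label{concl}

A single softmax head can take over the memorization for which earlier constructions used growing feedforward blocks or additional activations. With one self-attention layer and $n\ge3$, exactly $2d+1$ floor neurons are needed for uniform universality. With two layers, $3d+4$ floor neurons attain the optimal order of the logarithm of the parameter radius.

Three questions remain. We do not know whether the factor $\log\frac1\epsilon$ in Theorem~\ref{one} can be removed with one self-attention layer and a fixed number of ReLU--floor neurons. The lower bound on the number of neurons does not cover $n=2$ or several self-attention layers. Finally, the radius bounds are sharp in $\epsilon$, but we have not optimized the dependence of their constants on $d$ and $n$.

\appendix

\section{Proof of Lemma \ref{mem}}\label{appA}

We first show that the softmax denominator can interpolate modulo one.

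\begin{lemma}\label{kron}
Let $k,J\ge1$ and $N,\Lambda\ge2$ be integers, and let $\Xi=\{\Lambda^i:i\in[2N-1]\}$. There are positive integers $G,e_1,\dots,e_k$ and a number $V_0\ge\max_iG^{e_i}$ with
\[
\log V_0\le C_kN^k(J+N^2)\log\Lambda
\]
such that the following holds for $U(\xi)=\sum_{i=1}^k\xi_iG^{-e_i}$. For every $\tau:\Xi^k\to[0,1)\cap\Lambda^{-J}\Z$ there is $v\in[-V_0,V_0]$ with
\[
\operatorname{dist}\Big(\frac v{1+U(\xi)}-\tau(\xi),\ \Z\Big)\le\frac12\Lambda^{-J}\qquad\text{for all }\xi\in\Xi^k .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the exponents.} Put $P=4kN$, $e_1=P^{k-1}$, and $e_i=P^{k-1}+P^{i-2}$ for $2\le i\le k$. For a multi-index $\mu\in\Z_{\ge0}^k$,
\begin{equation}\label{base}
\mu\cdot e=|\mu|P^{k-1}+\sum_{i=2}^k\mu_iP^{i-2}.
\end{equation}
Let $I=\rg{2N-1}^k$. For $\nu\in I$ we have $|\nu|<P/2$, and hence $\nu\cdot e<P^k$. If $\mu\cdot e=\nu\cdot e$, then $|\mu|<P$, so \eqref{base} is the base-$P$ expansion of this number. Consequently
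\begin{equation}\label{unique}
\mu\in\Z_{\ge0}^k,\quad\nu\in I,\quad\mu\cdot e=\nu\cdot e\quad\Longrightarrow\quad\mu=\nu .
\end{equation}

\emph{Step 2: interpolation.} The Lagrange polynomials for the nodes $\Xi$ are
\[
\prod_{i'\ne i}\frac{t-\Lambda^{i'}}{\Lambda^i-\Lambda^{i'}},\qquad i\in[2N-1].
\]
Each numerator has integer coefficients whose absolute values sum to at most $\Lambda^{4N^2}$. Each denominator is a product of factors $\pm\Lambda^{\min\{i,i'\}}(\Lambda^{|i-i'|}-1)$, in which every value of $|i-i'|$ occurs at most twice. It therefore divides
\[
\Delta=\Lambda^{4N^2}\prod_{r=1}^{2N}(\Lambda^r-1)^2\le\Lambda^{10N^2}.
\]
Tensor-product interpolation now gives $\tau(\xi)=\sum_{\nu\in I}t_\nu\xi^\nu$ on $\Xi^k$, where
\[
\Lambda^J\Delta^kt_\nu\in\Z,\qquad\sum_{\nu\in I}|t_\nu|\le A:=\big(2N\Lambda^{4N^2}\big)^k .
\]

\emph{Step 3: the multiplier.} Let $\kappa_\mu=(-1)^{|\mu|}|\mu|!/(\mu_1!\cdots\mu_k!)$ and $S=k\Lambda^{2N}$. Define
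\[
G=\Lambda^J\Delta^kP!\cdot2A(P+3)S^{P+1},\qquad V_0=AG^{P^k},\qquad v=\sum_{\nu\in I}\frac{t_\nu}{\kappa_\nu}G^{\nu\cdot e}.
\]
The numbers $G$ and $V_0$ do not depend on $\tau$, and $|v|\le V_0$. Also $\log G\le C_k'(J+N^2)\log\Lambda$, which gives the bound on $V_0$.

Since $U(\xi)\le S/G\le\frac12$, the geometric series for $1/(1+U)$ converges absolutely, and
\[
\frac v{1+U(\xi)}=\sum_{\nu\in I}\sum_{\mu\in\Z_{\ge0}^k}\frac{t_\nu}{\kappa_\nu}\,\kappa_\mu\xi^\mu\,G^{(\nu-\mu)\cdot e}.
\]
We group the terms by the sign of the exponent of $G$.

Finitely many terms have a positive exponent. They are integers, because $\kappa_\nu$ divides $P!$ and so $Gt_\nu/\kappa_\nu\in\Z$. By \eqref{unique}, the terms with exponent zero add up to $\tau(\xi)$.

A negative exponent with $|\mu|=r$ is at most $-\max\{1,r-P\}$, because $\mu\cdot e\ge rP^{k-1}$ and $\nu\cdot e<P^k$. Moreover, $\sum_{|\mu|=r}|\kappa_\mu|\xi^\mu=(\sum_i\xi_i)^r\le S^r$. The terms with negative exponents thus contribute at most
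\[
A\sum_{r\ge0}S^rG^{-\max\{1,r-P\}}\le\frac AG\big((P+1)S^P+2S^{P+1}\big)\le\frac12\Lambda^{-J}
\]
in absolute value.
\end{proof}

We now prove Lemma~\ref{mem}. Put $\Lambda=4\lambda$, $J=2NN'$ and $k=n-2$. If $k\ge1$, take $G,e_i,V_0$ from Lemma~\ref{kron}. If $k=0$, then $\tau$ is a single number, and the conclusion of that lemma holds with $U=0$, $v=\tau$ and $V_0=1$. Set $V=2\Lambda^{2J+1}V_0$ and
\[
\pi_1=0,\qquad\pi_2=N\log\Lambda-\log V,\qquad\pi_{i+2}=N\log\Lambda-e_i\log G\quad(i\in[k]).
\]
The attention matrices are
\begin{gather*}
\bW_K=\begin{pmatrix}1&0&0&0\\0&1&0&0\end{pmatrix},\qquad
\bW_Q=\begin{pmatrix}0&0&0&1\\0&0&2N\log\Lambda&0\end{pmatrix},\\
\bW_V=\begin{pmatrix}0&1&0&0\\0&0&0&0\end{pmatrix},\qquad
\bW_O=\begin{pmatrix}0&0&0&1\\0&0&0&0\end{pmatrix}^{\!\top}.
\end{gather*}
The score of token $j$ for query $s$ is $(a_j+2Nq_s\mathbf 1_{j=2})\log\Lambda+\pi_j$. The layer adds the softmax weight $y_s$ of token $2$ to the fourth row. Write
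\[
m=a_2-a_1+N+2Nq_s\in\rg J,\qquad\xi_i=\Lambda^{a_{i+2}-a_1+N}\in\Xi .
\]
Dividing all exponentials by that of token $1$ gives
\begin{equation}\label{soft}
y_s=\frac{\Lambda^m/V}{1+U(\xi)+\Lambda^m/V},\qquad\text{so}\qquad\Big|Vy_s-\frac{\Lambda^m}{1+U(\xi)}\Big|\le\frac{\Lambda^{2J}}V .
\end{equation}

Since $1\le a_2-a_1+N\le2N-1$, the pair $(m,\xi)$ determines all the arguments of $F$. Write $F_{m,\xi}$ for the corresponding value, with $F_{m,\xi}=0$ for pairs that do not occur. Define
\[
\tau(\xi)=\sum_{m=0}^{J-1}(4F_{m,\xi}+1)\Lambda^{-m-1}.
\]
The coefficients are base-$\Lambda$ digits, so $\tau(\xi)\in[0,1)\cap\Lambda^{-J}\Z$ and
\[
\frac{4F_{m,\xi}+1}\Lambda\le\{\Lambda^m\tau(\xi)\}\le\frac{4F_{m,\xi}+2}\Lambda .
\]
Take $v$ from Lemma~\ref{kron} and put $w=vV$. As $\Lambda^m$ is an integer and $m\le J-1$, that lemma and \eqref{soft} give
\[
\operatorname{dist}\big(wy_s-\Lambda^m\tau(\xi),\Z\big)\le\frac{V_0\Lambda^{2J}}V+\frac12\Lambda^{m-J}\le\frac1\Lambda .
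\]
Hence $wy_s$ is congruent modulo one to a point of $[4F_{m,\xi}/\Lambda,(4F_{m,\xi}+3)/\Lambda]\subset[0,1)$. This is \eqref{phase}.

Finally, $J+N^2\le3NN'$, so $\log(V_0V)\le C_nN^{n-1}N'\log\lambda$. This bounds $w$, and after enlarging $C_n$ also the $\pi_j$ and the attention matrices.\qed

\section{Proof of Lemmas \ref{before} and \ref{after}}\label{appB}

\begin{proof}[Proof of Lemma \ref{before}]
Choose $M$ disjoint closed axis-parallel cubes in $[0,1]^D$. Let $C_{i,l}^+$ and $C_{i,l}^-$ be the two facets of cube $i$ orthogonal to axis $l$. Call $(i,l)$ a \emph{collision} of $\vartheta$ if $g_\vartheta(C_{i,l}^+)\cap g_\vartheta(C_{i,l}^-)\ne\emptyset$. This is a definable relation between $\vartheta$ and the corners of the two facets. By Proposition~\ref{omin}, at most $(MD+1)^v$ sets of collisions occur, with $v$ independent of $M$.

The Borsuk--Ulam theorem says that a continuous map from $S^{D-1}$ to $\R^k$, $k\le D-1$, identifies two antipodal points. Antipodal points on the boundary of a cube lie on opposite facets. So every $\vartheta$ has a collision in every cube.

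A given set of collisions is therefore disjoint from $\{(i,l_i):i\in[M]\}$ for at most $(D-1)^M$ sequences $(l_i)\in[D]^M$. For large $M$ we have $(MD+1)^v(D-1)^M<D^M$. Then there is a sequence $(l_i)$ such that every $\vartheta$ has a collision of the form $(i,l_i)$.

The facets $C_{i,l_i}^\pm$ are disjoint compact sets, so some Lipschitz function $\psi$ equals $\pm1$ on $C_{i,l_i}^\pm$ for all $i$. Every $\Gamma\circ g_\vartheta$ takes the same value at a point where $\psi=1$ and a point where $\psi=-1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{after}]
Consider the $M\times M$ matrices with entries
\begin{equation}\label{ratio}
c+\sum_{k=1}^h\frac{A_{ki}+B_{kj}}{C_{ki}+E_{kj}},\qquad i,j\in[M],
\end{equation}
where all denominators are positive. After clearing denominators, the signs of the entries are those of $M^2$ polynomials of degree $h+1$ in $4hM+1$ variables. By Proposition~\ref{warren}, at most $2^{C_hM\log M}$ matrices in $\{-1,1\}^{M\times M}$ arise in this way. Fix a large $M$ and a sign matrix $(\omega_{ij})$ that does not arise.

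For $r\in[d]$ and $i,j\in[M]$, let $\bX^{rij}$ have the entries $x_{11}=r/d$, $x_{12}=i/M$, $x_{13}=j/M$, and zeros elsewhere. Choose a Lipschitz map $\bff$ whose first column at $\bX^{rij}$ is $\omega_{ij}$ times the $r$th standard basis vector.

Suppose that $\bT$ satisfies \eqref{mono} and $d_\infty(\bT,\bff)\le1/(2d)$. Fix $r$ with $|u_r|=\|u\|_\infty$. Then
\[
|\varphi(g(\bX^{rij}))-\omega_{ij}u_r|\le|u_r|/2\qquad\text{for all }i,j .
\]
Since $\varphi$ is monotone, there are $\gamma\in\R$ and $\zeta\in\{-1,1\}$ such that $\zeta(g(\bX^{rij})-\gamma)$ is nonzero and has sign $\omega_{ij}$ for all $i,j$.

With $r$ fixed, the query of token $1$ is fixed. The output of $\FF^{(0)}$ depends only on $i$ in column $2$, depends only on $j$ in column $3$, and is constant in the other columns. So the numerator and the denominator of each head are sums of a term depending on $i$ and a term depending on $j$. Hence $\zeta(g(\bX^{rij})-\gamma)$ has the form \eqref{ratio}, contrary to the choice of $(\omega_{ij})$.
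\end{proof}

\section{Proof of Proposition \ref{needed}}

When the softmax weights do not depend on the input, self-attention is linear. The Transformer is then an FNN with $n$ units for each neuron, so it suffices to treat FNNs.

We claim that for any $\alpha,\gamma\in\R$ and any integer $L\ge3$, the set $\rg{4L^2}$ contains an arithmetic progression of length $L$ on which $t\mapsto\fl{\alpha t+\gamma}$ is affine. By Dirichlet's theorem there are $q\in[2L]$ and $b\in\Z$ with $|q\alpha-b|\le1/(2L)$. For $i\in\rg{2L}$, the sequence
\[
\fl{\alpha qi+\gamma}-bi=\fl{(q\alpha-b)i+\gamma}
\]
is monotone and takes at most two values. It is thus constant on $L$ consecutive indices, which proves the claim. The claim also holds for ReLU, since an affine function changes sign at most once.

Restrict the network to the inputs with $x_{11}=t/M$, $t\in\rg M$, and all other entries zero. Apply the claim to one neuron after another, in the order of evaluation, passing to a subprogression each time. If $M$ is large enough in terms of the number of neurons alone, we end with a three-term progression on which every neuron, and hence the output, is affine. The second difference of $x_{11}^2/2$ on this progression is at least $M^{-2}$. The uniform error is therefore at least $1/(4M^2)$, whatever the parameters are.\qed

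\end{document}
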